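\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,bm}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smce}{\mathsf{smCE}}
\newcommand{\Lip}{\mathsf{Lip}}
\newcommand{\exc}{\mathsf{Exc}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\ones}{\vec{1}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
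\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Omniprediction From Smooth Calibration,\\ With Any Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} proved that a smoothly calibrated binary predictor, once perturbed by noise, competes under every bounded proper loss with post-processings of nearby noisy predictors. We strengthen their theorem, extend it to any number $k$ of labels, and find the best error that any kind of noise can achieve.
\begin{itemize}
\item For a predictor with smooth calibration error $\eps$ and losses of rank at most $d$, we give explicit noise for which the predictor's contribution to the omniprediction error is
\[ O\bigl(\min\{1,\ (d\eps)^{2/5},\ (kd)^{1/4}\eps^{1/2}\}\bigr). \]
In particular, the error has a bound that does not depend on the number of labels. The distance to the benchmark enters additively, without being divided by the noise level. This is an improvement even for $k=2$.
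\item We show that every term of our bound is optimal up to an absolute constant, for all $k$, $d$ and $\eps$, among all randomized transformations of the prediction. With many labels, an unknown two-action loss incurs error $\Theta(\eps^{2/5})$, whereas a known one incurs only $O(\eps^{1/2})$.
\item When the benchmark may post-process the noisy predictor itself, we show that the optimal error is $\Theta(\min\{1,(d\eps)^{1/3},(kd)^{1/4}\eps^{1/2}\})$.
\end{itemize}
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Consider a classification task with labels in $[k]=\{1,\dots,k\}$, and a predictor that reports a probability distribution over the labels. Its reports are used by decision makers, each of whom has a loss function that the predictor does not know. If the predictor is perfectly calibrated, none of them can gain by reinterpreting the reports \cite{FV98}. A guarantee of this kind, which covers many losses with one predictor, is called \emph{omniprediction} \cite{GKRSW22}.

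Real predictors are only approximately calibrated. A standard way to quantify this is the \emph{smooth calibration error} \cite{KF08,BGHN23}. This measure is continuous in the predictions, while optimal decisions are not, so a small error does not by itself protect a decision maker. For binary labels, the remedy is to add noise. Error $\eps$ then gives regret $O(\sqrt\eps)$, and this is the best possible \cite{HWY25}. The broadest guarantee of this type is the main theorem of \cite{GSTT26}.

With more labels there are more directions in which a prediction can be wrong, and noise that covers all of them makes the prediction inaccurate. The direct extension of the binary argument gives regret $O(\sqrt{k\eps})$, which says nothing once $k\ge 1/\eps$. In this paper we determine how much of this loss is necessary. The answer depends on the rank of the decision problem, and for problems of bounded rank the number of labels can be arbitrarily large.

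\subsection{Preliminaries}

We adapt the terminology of \cite{GSTT26} to $k\ge2$ labels. Let $\Delta\subseteq\R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$. Lipschitz constants refer to the $\ell_1$ norm, and all maps are Borel measurable. The notation $\lesssim$ hides absolute constants only.

\begin{definition}[Prediction-Label Distribution]
A \emph{prediction-label distribution (PLD)} is the law $\mu$ of a pair $(\p,\y)\in\Delta\times[k]$. It is \emph{calibrated} if $\E[e_\y\mid\p]=\p$. Its \emph{smooth calibration error} is
\[ \smce(\mu)=\sup_{\psi\in\Lip}\ \E_{(\p,\y)\sim\mu}\ip{\psi(\p)}{e_\y-\p}, \]
where $\Lip$ consists of the maps $\psi:\Delta\to[-1,1]^k$ with $1$-Lipschitz coordinates.
\end{definition}

We write $W(\mu,\nu)$ for the earth mover's distance between PLDs under the cost $\|p-q\|_1+\|e_y-e_{y'}\|_1$. We write $W_0(\mu,\nu)$ for the earth mover's distance between their distributions of predictions, under the cost $\|p-q\|_1$. Thus $W_0$ ignores the labels, and $W_0\le W$. For $k=2$, both $\smce$ and $W$ are within a factor of $4$ of their counterparts in \cite{GSTT26}.

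\begin{definition}[Losses and Rank]
Given $\ell:\Delta\times[k]\to[-1,1]$, call $\ell(u)=(\ell(u,y))_{y\in[k]}$ the \emph{loss vector} of $u$. The loss is \emph{proper} if $\ip{\ell(p)}{p}\le\ip{\ell(u)}{p}$ for all $p,u\in\Delta$. Its \emph{rank} is the dimension of the affine hull of its loss vectors. For $d\in[k]$, let $\mL_d$ be the class of proper losses of rank at most $d$, and let $\mA_d$ be the class of proper losses with at most $2^d$ distinct loss vectors.
\end{definition}

The class $\mL_k$ contains every bounded proper loss. Best responding in a decision problem with $N$ actions gives a proper loss of rank at most $N-1$. Squared error for the mean of a real-valued label has infinitely many actions and rank at most $2$.

\begin{definition}[Channels]
A \emph{channel} is a randomized map $M:\Delta\to\Delta$ whose coins are independent of the prediction and the label. For $\sigma\in(0,1]$, it is \emph{$\sigma$-smooth} if $d_{\mathrm{TV}}(M(p),M(q))\le\|p-q\|_1/\sigma$ for all $p,q\in\Delta$.
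\end{definition}

If $M$ is $\sigma$-smooth, then so is $\kappa\circ M$ for every post-processing $\kappa:\Delta\to\Delta$. For $k=2$, let $U_\sigma$ be the channel that adds a uniform element of $[-\sigma,\sigma]$ to the probability of label $2$ and clips the result to $[0,1]$. This channel is $\sigma$-smooth. Expectations always include the coins of any channel that appears in them.

\subsection{Prior Work}

\subsubsection{Binary Labels}

B{\l}asiok and Nakkiran \cite{BN24} showed that noise turns small smooth calibration error into small expected calibration error. Hartline, Wu and Yang \cite{HWY25} obtained regret $O(\sqrt\eps)$ against calibrated benchmarks within distance $\eps$, along with a matching lower bound. The following theorem allows arbitrary benchmarks, and is the result that we improve.

\begin{theorem}[{\cite[Theorems 2.1 and 2.3]{GSTT26}}]\label{thm:prior}
Let $k=2$, and let $\mu,\nu$ be PLDs with the same label marginal. For every bounded proper loss $\ell$, post-processing $\kappa$ and $\sigma\in(0,1]$,
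\begin{equation}\label{eq:prior}
\E_\mu[\ell(U_\sigma(\p),\y)]-\E_\nu[\ell(\kappa(U_\sigma(\q)),\y)]\lesssim\sigma+\frac{\smce(\mu)+W(\mu,\nu)}{\sigma}.
\end{equation}
If $\nu$ is calibrated, then
$\E_\mu[\ell(U_\sigma(\p),\y)]-\E_\nu[\ell(\q,\y)]\lesssim\sigma+\smce(\mu)/\sigma+W(\mu,\nu)$.
\end{theorem}

The same paper shows that, for the channel $U_\sigma$, none of the three terms in \eqref{eq:prior} can be dropped. Later, Bairaktari, Hu, Nguyen and Ullman \cite{BHNU26} controlled the regret of randomly rounded binary predictions by a new calibration measure. In terms of $\smce$, the square root remains necessary.

\subsubsection{Many Labels}

Multiclass smooth calibration is studied in \cite{GKSZ22,GHR24}. The closest use of noise that we know of is by Rivkin, Okoroafor and Kim \cite{ROK26}, whose subject is the sample complexity of learning multiclass omnipredictors. They mix a prediction with a uniformly random point of $\Delta$, giving the random point weight $h$. This costs $O(h)$ in accuracy and makes the averaged loss vector $O_k(1/h)$-Lipschitz. Tracking the dependence on $k$ leads to the bound $O(\sqrt{k\eps})$ mentioned above, which we do not regard as new.

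These results leave two questions open:
\begin{itemize}
\item Does smooth calibration give any omniprediction guarantee when $k\gg1/\eps$?
\item What is the best guarantee over all channels, as a function of the number of labels, the complexity of the losses, and the quality of the benchmark?
\end{itemize}

\subsection{Our Results}

We answer both questions.
\begin{itemize}
\item We prove an omniprediction theorem for all $k$ and all ranks $d$ (Theorem~\ref{thm:main}). Its binary form implies both parts of Theorem~\ref{thm:prior} (Corollary~\ref{cor:binary}).
\item We prove a matching lower bound for every channel (Theorem~\ref{thm:lower}).
\item We find the optimal error when the benchmark receives the same noise as the predictor, as it does in \eqref{eq:prior} (Theorem~\ref{thm:same}). For binary labels this requirement does not affect the rate in $\eps$. For many labels it changes the exponent from $2/5$ to $1/3$.
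\end{itemize}

\section{Technical Overview}

Here we state the theorems and explain the ideas behind them. Throughout, $k\ge2$, $d\in[k]$ and $\eps\in(0,1]$. The two rates are
\[
\Phi=\min\bigl\{1,\ (d\eps)^{2/5},\ (kd)^{1/4}\eps^{1/2}\bigr\},\qquad
\Psi=\min\bigl\{1,\ (d\eps)^{1/3},\ (kd)^{1/4}\eps^{1/2}\bigr\}.
\]
For the class of all bounded proper losses, where $d=k$, both equal $\min\{1,\sqrt{k\eps}\}$.

\subsection{Omniprediction With Any Number of Labels}

\begin{restatable}{theorem}{OmniMain}\label{thm:main}
There is an explicit channel $M$, depending only on $k,d,\eps$, with the following property. Let $\mu,\nu$ be PLDs with $\smce(\mu)\le\eps$. For every $\ell\in\mL_d$, every $\sigma\in(0,1]$ and every $\sigma$-smooth channel $B$,
\[
\E_{(\p,\y)\sim\mu}[\ell(M(\p),\y)]-\E_{(\q,\y)\sim\nu}[\ell(B(\q),\y)]\le 23\,\Phi+W_0(\mu,\nu)+\frac{2\,\smce(\nu)}{\sigma}.
\]
If $\nu$ is calibrated, the last term vanishes and $B$ may be any channel.
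\end{restatable}

We call the left side the \emph{regret}. Arbitrary post-processing of the benchmark is included in $B$, and one channel $M$ serves all benchmark noise levels $\sigma$. For a direct comparison with Theorem~\ref{thm:prior}, here is what the proof gives for the noise used there.

\begin{corollary}\label{cor:binary}
Let $k=2$. For all PLDs $\mu,\nu$, bounded proper losses $\ell$, post-processings $\kappa$ and $h,\sigma\in(0,1]$,
\[
\E_\mu[\ell(U_h(\p),\y)]-\E_\nu[\ell(\kappa(U_\sigma(\q)),\y)]\le 4h+\frac{2\,\smce(\mu)}{h}+W_0(\mu,\nu)+\frac{2\,\smce(\nu)}{\sigma}.
\]
If $\nu$ is calibrated, the same bound holds without applying $U_\sigma$ to $\q$.
\end{corollary}

Since $\smce(\nu)\le\smce(\mu)+3W(\mu,\nu)$ (Lemma~\ref{lem:basic}), the choice $h=\sigma$ recovers both parts of Theorem~\ref{thm:prior}. The gain can be polynomial. Suppose that both PLDs have smooth calibration error $\eps$ and that $W(\mu,\nu)=\sqrt\eps$. Then \eqref{eq:prior} gives $O(\eps^{1/4})$ at its best $\sigma$, while Corollary~\ref{cor:binary} gives $O(\eps^{1/2})$.

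This refinement is the elementary part of our work. As in \cite{GSTT26}, we use loss outcome indistinguishability \cite{GHKRW23}, in which true labels are exchanged for labels drawn from the prediction. We make the exchange separately for $\mu$ and $\nu$, and compare them through the Bayes risk, which is Lipschitz without any noise.

The main work lies in the term $(d\eps)^{2/5}$. The binary arguments show that the channel is smooth in total variation. Such an argument also bounds the regret against post-processings of the noisy prediction, so by Theorem~\ref{thm:same} below it cannot give a rate better than $(d\eps)^{1/3}$ for large $k$. We instead \emph{majorize} the averaged loss by a Lipschitz function.

Our channel draws labels from the prediction and reports their empirical distribution with random weights. For a loss of rank $d$, the loss at a typical label is a short linear combination of the losses at the sampled labels. Integration by parts in the weights then shows that the expected loss at that label barely depends on any single sample. At atypical labels we raise the loss towards $1$, which costs little because such labels are rare.

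The tools here are known. Random weights of this kind are a variant of the Bayesian bootstrap \cite{Rub81}, used for online prediction with unknown losses in \cite{Dew26}. Integration by parts is standard in the analysis of perturbed leaders \cite{ALST14}. The short linear combinations come from a leave-one-out bound on leverage scores, as in \cite{CLM15}.

\subsection{Optimality Among All Channels}

\begin{restatable}{theorem}{OmniLower}\label{thm:lower}
Let $\omega\in[\eps,1]$, $\eta\in[0,1]$ and $\sigma\in(0,1]$. For every channel $M$, there are a loss $\ell\in\mL_d\cap\mA_d$, a $\sigma$-smooth channel $B$, and PLDs $\mu,\nu$ with the same label marginal, such that $\smce(\mu)\le\eps$, $W_0(\mu,\nu)\le\omega$, $\smce(\nu)\le\eta$, and
\[
\E_\mu[\ell(M(\p),\y)]-\E_\nu[\ell(B(\q),\y)]\gtrsim\min\Bigl\{1,\ \Phi+\omega+\frac\eta\sigma\Bigr\}.
\]
Regret $\Omega(\Phi)$ can be forced by a benchmark that is calibrated and constant.
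\end{restatable}

Informally, the exponent $2/5$ arises as follows. A channel with regret $r$ on all two-action losses can move a prediction by only $O(r)$ in Euclidean norm. Among $1/r$ labels of probability about $r$, a typical one therefore receives noise $O(r^{3/2})$. Now let the predictor understate the probability of this label by about $r^{3/2}$, exactly on the occasions when it occurs. The calibration error is about $r\cdot r^{3/2}=r^{5/2}$. The change is visible through the noise, and it lures a decision maker into a bet that loses about $r$. This label-dependent perturbation resembles instance-targeted data poisoning, where the optimal rate for a known hypothesis class is a square root, up to logarithms \cite{CKMW25}.

\begin{remark}[The Cost of an Unknown Loss]
Suppose the loss is known and has two loss vectors $a,a'$. Choose $a$ with probability $1/2-\ip{a-a'}{p}/\sqrt\eps$, clipped to $[0,1]$. This rule is $(\sqrt\eps/2)$-smooth, and it selects the worse action for $p$ only when the gap is at most $\sqrt\eps/2$. By Lemmas~\ref{lem:basic} and~\ref{lem:benchmark}, it satisfies Theorem~\ref{thm:main} for this loss with $O(\sqrt\eps)$ in place of $23\Phi$, for every $k$. By Theorem~\ref{thm:lower} with $d=1$, a channel that serves all two-action losses has regret $\Omega(\eps^{2/5})$ once $k\ge\eps^{-2/5}$.
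\end{remark}

\subsection{The Same Noise on Both Sides}

Let $R_h$ be the channel that rounds each coordinate to a multiple of $h$, independently and without bias, and then normalizes. Randomized rounding has long been used in calibration \cite{KF08}. The accuracy and stability of coordinatewise rounding are exploited in \cite{AK17,KKL24}.

\begin{restatable}{theorem}{OmniSame}\label{thm:same}
(i) For all PLDs $\mu,\nu$, losses $\ell\in\mL_d\cup\mA_d$, post-processings $\kappa$ and $h\in(0,1]$,
\[
\E_\mu[\ell(R_h(\p),\y)]-\E_\nu[\ell(\kappa(R_h(\q)),\y)]\lesssim\sqrt{d\min\{h,kh^2\}}+\frac{\smce(\mu)+\smce(\nu)}{h}+W_0(\mu,\nu).
\]
If both smooth calibration errors are at most $\eps$, a choice of $h$ depending only on $k,d,\eps$ gives regret $O(\Psi+W_0(\mu,\nu))$.

(ii) For every channel $M$, there are a PLD $\mu$ with $\smce(\mu)\le\eps$, a loss $\ell\in\mL_d\cap\mA_d$ and a post-processing $\kappa$ such that
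\[ \E_\mu[\ell(M(\p),\y)]-\E_\mu[\ell(\kappa(M(\p)),\y)]\gtrsim\Psi. \]
\end{restatable}

Thus $\Psi$ is the optimal calibration decision loss \cite{HW24} that a channel can guarantee, over either $\mL_d$ or $\mA_d$. Part (i) also helps with losses of high rank. For a problem with $N\ge2$ actions it gives the rate $O((\eps\log N)^{1/3})$, so ordinary classification error costs only $O((\eps\log k)^{1/3})$. For the class $\mA_d$ in the setting of Theorem~\ref{thm:main}, our results place the optimal first term between $\Phi$ and $\Psi$, and we do not determine it.

\section{Omniprediction With Any Number of Labels}

This section contains the upper bounds. Fix a bounded proper loss $\ell$, and define its \emph{Bayes risk} on $\R^k$ by
\[ H(x)=\inf_{u\in\Delta}\ip{\ell(u)}{x}. \]
This function is concave and $1$-Lipschitz. The \emph{normalization} of $x\in\R^k_{\ge0}$ is $x/\|x\|_1$, or $e_1$ if $x=0$. We write $\ell(x)$ for the loss vector of the normalization. By properness, $H(x)=\ip{\ell(x)}{x}$ for $x\in\R^k_{\ge0}$. For a channel $M$, set
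\[ w^M(p)=\E[\ell(M(p))]\in[-1,1]^k,\qquad \exc(M,\mu)=\E_\mu[\ell(M(\p),\y)]-\E_\mu[H(\p)]. \]
Note that $\ip{w^M(p)}{p}\ge H(p)$ for every $p\in\Delta$. We first collect three general lemmas.

\begin{lemma}\label{lem:basic}
Let $\mu,\nu$ be PLDs.
\begin{enumerate}
\item[(a)] If $w:\Delta\to[-1,1]^k$ has $\lambda$-Lipschitz coordinates and $\lambda\ge1$, then
\[ \bigl|\E_\mu[w_\y(\p)]-\E_\mu\ip{w(\p)}{\p}\bigr|\le\lambda\,\smce(\mu). \]
If $M$ is $\sigma$-smooth, this applies to $w^M$ with $\lambda=2/\sigma$.
\item[(b)] $|\smce(\mu)-\smce(\nu)|\le3W(\mu,\nu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), both $w/\lambda$ and $-w/\lambda$ belong to $\Lip$. Also, the expectations of a $[-1,1]$-valued function under two distributions differ by at most twice their total variation distance. For (b), every $\psi\in\Lip$ satisfies
\[ |\ip{\psi(p)}{e_y-p}-\ip{\psi(q)}{e_{y'}-q}|\le2\|\psi(p)-\psi(q)\|_\infty+\|p-q\|_1+\|e_y-e_{y'}\|_1. \]
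The right side is at most three times the transport cost. Integrate over a coupling of $\mu$ and $\nu$.
\end{proof}

The next lemma deals with the benchmark once and for all. After it, we only need to bound $\exc$.

\begin{lemma}\label{lem:benchmark}
For every channel $M$ and every $\sigma$-smooth channel $B$,
\[ \E_\mu[\ell(M(\p),\y)]-\E_\nu[\ell(B(\q),\y)]\le\exc(M,\mu)+W_0(\mu,\nu)+\frac{2\,\smce(\nu)}\sigma. \]
If $\nu$ is calibrated, this holds for every channel $B$, without the last term.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(a),
\[ \E_\nu[\ell(B(\q),\y)]\ge\E_\nu\ip{w^B(\q)}{\q}-\frac{2\,\smce(\nu)}\sigma\ge\E_\nu[H(\q)]-\frac{2\,\smce(\nu)}\sigma. \]
If $\nu$ is calibrated, the first step is an equality with no error term, whatever $B$ is. Since $H$ is $1$-Lipschitz, $\E_\nu[H(\q)]\ge\E_\mu[H(\p)]-W_0(\mu,\nu)$.
\end{proof}

Finally, we bound the cost of acting on an unbiased estimate of the prediction.

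\begin{lemma}\label{lem:accuracy}
Let $\X\in\R^k_{\ge0}$ be a random vector with mean $p\in\Delta$, such that $\mathrm{Var}\ip{f}{\X}\le v$ for all $f\in[-1,1]^k$. If $\ell\in\mL_d$, then $\E\ip{\ell(\X)}{p}\le H(p)+2\sqrt{dv}$.
\end{lemma}

\begin{proof}
Let $F=\{\ell(u)-\ell(p):u\in\Delta\}\subseteq[-2,2]^k$. Properness gives $\ip{\ell(\X)-\ell(p)}{\X}\le0$, and hence
\begin{equation}\label{eq:sup}
\ip{\ell(\X)}{p}-H(p)\le\sup_{f\in F}\ip{f}{p-\X}.
\end{equation}
The set $F$ spans a space of dimension at most $d$. So the random variables $\ip{f}{p-\X}$ span a subspace of $L^2$ with an orthonormal basis $\mathbf T_1,\dots,\mathbf T_{d'}$, where $d'\le d$. Each of these variables has $L^2$ norm at most $2\sqrt v$. By Cauchy--Schwarz, the supremum in \eqref{eq:sup} is almost surely at most $2\sqrt v\,(\sum_j\mathbf T_j^2)^{1/2}$. Its expectation is therefore at most $2\sqrt{dv}$.
\end{proof}

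\subsection{Rounding}

Formally, $R_h(p)$ is the normalization of the vector $\X$ with $\X_i=h\lfloor p_i/h+\mathbf t_i\rfloor$, where $\mathbf t_1,\dots,\mathbf t_k$ are independent and uniform in $[0,1)$.

\begin{lemma}\label{lem:rounding}
Let $h\in(0,1]$ and $v=\min\{h,kh^2\}$. The channel $R_h$ is $h$-smooth, and for $\ell\in\mL_d$,
\[ \exc(R_h,\mu)\le2\sqrt{dv}+\frac{2\,\smce(\mu)}h. \]
For $\ell\in\mA_d$, the same holds with $4\sqrt{dv}$ in place of $2\sqrt{dv}$.
\end{lemma}

\begin{proof}
Round $p$ and $q$ using the same $\mathbf t_i$. The results differ in coordinate $i$ with probability at most $|p_i-q_i|/h$, so $R_h$ is $h$-smooth by a union bound. The coordinates $\X_i$ are independent, with mean $p_i$ and variance at most $\min\{hp_i,h^2\}$. Thus $\X$ satisfies the hypothesis of Lemma~\ref{lem:accuracy}. That lemma and Lemma~\ref{lem:basic}(a) prove the claim for $\mL_d$.

For $\ell\in\mA_d$, the right side of \eqref{eq:sup} is a maximum of $N\le2^d$ sums of independent centered variables. Each sum has variance at most $4v$, and each summand is bounded by $2h$. The maximal form of Bernstein's inequality \cite[Chapter 2]{BLM13} bounds the expected maximum by
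\[ \sqrt{8v\ln N}+\tfrac23h\ln N\le3\sqrt{dv}+dh. \]
If $dh\le1$, then $(dh)^2\le dv$ because $d\le k$. If $dh>1$, then $dv>1$, and the left side of \eqref{eq:sup} is at most $2$. In both cases $\E\ip{\ell(\X)}{p}\le H(p)+4\sqrt{dv}$, and we conclude as before.
\end{proof}

\subsection{Weighted Resampling}

\begin{definition}[Weighted Resampling]
Given $p\in\Delta$, draw labels $\z_1,\dots,\z_n\sim p$ and weights $\bxi_1,\dots,\bxi_n$ with density $\rho(t)=t^2e^{-t}/2$ on $(0,\infty)$, all independently. The channel $S_n$ outputs the normalization of $\sum_i\bxi_ie_{\z_i}$.
\end{definition}

The weights satisfy $\E[\bxi_i]=3$, $\E[\bxi_i^2]=12$ and $\E[\bxi_i^{-1}]=\E[\bxi_i^{-2}]=1/2$. Consequently the function $\zeta(t)=-\rho'(t)/\rho(t)=1-2/t$ satisfies
\begin{equation}\label{eq:score}
\E[\zeta(\bxi_i)]=0,\qquad\E[\zeta(\bxi_i)^2]=1.
\end{equation}
In the rest of this subsection, $\ell\in\mL_d$. We say that a tuple of labels $(z_1,\dots,z_m)$ \emph{represents} a label $y$ if there is $c\in\R^m$ with $\|c\|_2\le1$ such that
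\[ \ell(u,y)=\sum_{i=1}^mc_i\,\ell(u,z_i)\qquad\text{for all }u\in\Delta. \]
This notion depends on the loss, and is used only in the analysis.

\begin{lemma}\label{lem:represent}
If $\z_0,\dots,\z_m$ are i.i.d.\ labels, then $(\z_1,\dots,\z_m)$ represents $\z_0$ with probability at least $1-4d/m$.
\end{lemma}

\begin{proof}
Fix labels $z_0,\dots,z_m$. Let $P$ be the orthogonal projection of $\R^{m+1}$ onto the span of the vectors $(\ell(u,z_i))_{i=0}^m$, $u\in\Delta$. Its trace is at most $d+1\le2d$, so at most $4d$ indices $j$ have $P_{jj}>1/2$. For any other $j$, rearranging $\ell(u,z_j)=\sum_iP_{ji}\,\ell(u,z_i)$ gives
\[ \ell(u,z_j)=\sum_{i\ne j}\frac{P_{ji}}{1-P_{jj}}\,\ell(u,z_i). \]
Since $\sum_iP_{ji}^2=P_{jj}$, the squares of these coefficients sum to $P_{jj}/(1-P_{jj})\le1$. So $z_j$ is represented by the other $m$ labels. By exchangeability, $\z_0$ fails to be represented with probability at most $4d/(m+1)$.
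\end{proof}

Take $n=mb$, and split the positions $1,\dots,n$ into $b$ batches of size $m$. For $z\in[k]^n$, let $J_y(z)$ be the number of batches that represent $y$, and let
\[ G_y(z)=\E_{\bxi}\Bigl[\ell\Bigl(\sum_i\bxi_ie_{z_i},\,y\Bigr)\Bigr]. \]
The key step is that $G_y$ is insensitive to one sample whenever many batches represent $y$.

\begin{lemma}\label{lem:sensitivity}
Let $z,z'\in[k]^n$ agree outside position $j$. Suppose that $J\ge1$ of the batches not containing $j$ represent $y$. Then $|G_y(z)-G_y(z')|\le6/\sqrt J$.
\end{lemma}

\begin{proof}
Average the coefficient vectors of these $J$ batches. Their supports are disjoint, so we obtain $c\in\R^n$ with $c_j=0$ and $\|c\|_2\le1/\sqrt J$, such that $\ell(u,y)=\sum_{i\neq j}c_i\,\ell(u,z_i)$ for all $u$.

Put $\X=\sum_i\bxi_ie_{z_i}$, $\X'=\sum_i\bxi_ie_{z'_i}$ and $\phi(\bxi)=H(\X)-H(\X')$. Since $H$ is $1$-Lipschitz, $|\phi(\bxi)|\le2\bxi_j$.

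Fix $i\ne j$ and all weights other than $\bxi_i$. As a function of $\bxi_i$, the quantity $H(\X)$ is concave and Lipschitz. It has $\ell(\X,z_i)$ as a supergradient, because
\[ H(\X+te_{z_i})\le\ip{\ell(\X)}{\X+te_{z_i}}=H(\X)+t\,\ell(\X,z_i). \]
The same holds for $\X'$, and $z_i'=z_i$. Hence $\partial_i\phi=\ell(\X,z_i)-\ell(\X',z_i)$ for almost every value of $\bxi_i$. As a function of $\bxi_i$, $\phi$ is bounded and Lipschitz, while $\rho$ vanishes at $0$ and at $\infty$. Integration by parts therefore gives $\E[\partial_i\phi]=\E[\phi(\bxi)\zeta(\bxi_i)]$. Summing with the coefficients $c_i$,
\[ G_y(z)-G_y(z')=\sum_{i\ne j}c_i\E[\partial_i\phi]=\E\Bigl[\phi(\bxi)\sum_{i\ne j}c_i\zeta(\bxi_i)\Bigr]. \]
The inner sum is independent of $\bxi_j$, and by \eqref{eq:score} its second moment is $\|c\|_2^2$. So the right side has absolute value at most $2\E[\bxi_j]\,\|c\|_2\le6/\sqrt J$.
\end{proof}

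We can now build the Lipschitz majorant.

\begin{lemma}\label{lem:resampling}
For all integers $m,b\ge1$, losses $\ell\in\mL_d$ and PLDs $\mu$,
\[ \exc(S_{mb},\mu)\le3\sqrt{\frac d{mb}}+\frac{8d}m+4m\sqrt b\cdot\smce(\mu). \]
\end{lemma}

\begin{proof}
Write $n=mb$ and $w=w^{S_n}$, so that $w_y(p)=\E_{\z\sim p^n}[G_y(\z)]$. Define
\[ \overline G_y(z)=1-\frac{J_y(z)}b\bigl(1-G_y(z)\bigr)\in[-1,1],\qquad\overline w_y(p)=\E_{\z\sim p^n}[\overline G_y(\z)]. \]

\emph{The majorant is close on average.} We have $\overline G_y-G_y=(1-J_y/b)(1-G_y)$, which lies between $0$ and $2(1-J_y/b)$. Hence $\overline w\ge w$ in every coordinate. Applying Lemma~\ref{lem:represent} to each batch, we also get
\begin{equation}\label{eq:gap}
\ip{\overline w(p)-w(p)}{p}\le2\E_{\z_0\sim p,\ \z\sim p^n}\Bigl[1-\frac{J_{\z_0}(\z)}b\Bigr]\le\frac{8d}m.
\end{equation}

\emph{The majorant is Lipschitz.} Let $z,z'$ agree outside position $j$. Let $J$ count the batches that represent $y$ and do not contain $j$. The remaining batch contributes a number in $[0,2]$ to each of $J_y(z)(1-G_y(z))$ and $J_y(z')(1-G_y(z'))$. By Lemma~\ref{lem:sensitivity}, or trivially if $J=0$,
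\[ b\,|\overline G_y(z)-\overline G_y(z')|\le J\,|G_y(z)-G_y(z')|+2\le6\sqrt J+2\le8\sqrt b. \]
Samples from $p^n$ and $q^n$ can be coupled to differ in $n\|p-q\|_1/2$ positions in expectation. Thus $\overline w_y$ is Lipschitz with constant $(n/2)(8/\sqrt b)=4m\sqrt b$.

\emph{Conclusion.} The vector $\frac1{3n}\sum_i\bxi_ie_{\z_i}$ satisfies the hypothesis of Lemma~\ref{lem:accuracy} with $v=12/(9n)$. So $\ip{w(p)}{p}\le H(p)+3\sqrt{d/n}$. Combining this with Lemma~\ref{lem:basic}(a) and \eqref{eq:gap},
\begin{align*}
\E_\mu[w_\y(\p)]\le\E_\mu[\overline w_\y(\p)]&\le\E_\mu\ip{\overline w(\p)}{\p}+4m\sqrt b\cdot\smce(\mu)\\
&\le\E_\mu[H(\p)]+3\sqrt{\frac dn}+\frac{8d}m+4m\sqrt b\cdot\smce(\mu).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We recall the statement.

\OmniMain*

\begin{proof}
By Lemma~\ref{lem:benchmark}, it suffices to find $M$ with $\exc(M,\mu)\le23\Phi$. We choose $M$ according to the term that attains the minimum in $\Phi$.
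\begin{itemize}
\item If $\Phi=1$, take the identity, since $\exc\le2$ always.
\item If $\Phi=(kd)^{1/4}\eps^{1/2}$, take $R_h$ with $h=\eps^{1/2}(kd)^{-1/4}$. Lemma~\ref{lem:rounding} gives $\exc\le2h\sqrt{kd}+2\eps/h=4\Phi$.
\item If $\Phi=(d\eps)^{2/5}$, take $S_{mb}$ with $m=\lceil d/\Phi\rceil\le2d/\Phi$ and $b=\lceil1/\Phi\rceil\le2/\Phi$. Since $d\eps=\Phi^{5/2}$, Lemma~\ref{lem:resampling} gives
\[ \exc\le3\Phi+8\Phi+8\sqrt2\,d\eps\,\Phi^{-3/2}\le23\Phi.\qedhere \]
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
Every output $u$ of $U_h(p)$ has $\|u-p\|_1\le2h$. By properness,
\[ \ip{\ell(u)}{p}-H(p)\le\ip{\ell(u)-\ell(p)}{p-u}\le4h. \]
Lemma~\ref{lem:basic}(a) now gives $\exc(U_h,\mu)\le4h+2\,\smce(\mu)/h$. Apply Lemma~\ref{lem:benchmark} with $B=\kappa\circ U_\sigma$, or with $B=\kappa$ if $\nu$ is calibrated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:same}(i)]
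Combine Lemmas~\ref{lem:benchmark} and~\ref{lem:rounding}, with $B=\kappa\circ R_h$. The choices $h=\eps^{2/3}d^{-1/3}$ and $h=\eps^{1/2}(kd)^{-1/4}$ give the two nontrivial terms of $\Psi$, and the regret never exceeds $2$.
\end{proof}

\begin{remark}[Low-Degree Tests Suffice]
Auditing the full smooth calibration error takes exponentially many samples in $k$ \cite{GHR24}. Our $(d\eps)^{2/5}$ bound asks less of $\mu$. The only test it applies to $\mu$ is a multiple of $\overline w$, whose coordinates are homogeneous polynomials of degree $n\le4d^{1/5}\eps^{-4/5}$. So the hypothesis $\smce(\mu)\le\eps$ is needed only for such members of $\Lip$, a form of low-degree calibration \cite{GKSZ22}. These tests lie in a space of dimension at most $k^{n+1}$. By the Cauchy--Schwarz argument of Lemma~\ref{lem:accuracy}, $T$ samples estimate all of them with expected uniform error $O(\sqrt{k^{n+1}/T})$. For fixed $d$ and $\eps$, the number of samples needed is polynomial in $k$.
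\end{remark}

\section{Tightness of Our Results}

We now prove Theorem~\ref{thm:lower} and Theorem~\ref{thm:same}(ii). We may assume $d\le k-1$, because replacing $d=k$ by $k-1$ shrinks the loss classes and changes $\Phi$ and $\Psi$ by at most a constant factor.

Let $\nu_q$ be the calibrated PLD that always predicts $q$ and draws its label from $q$. By Lemma~\ref{lem:basic}(b),
\begin{equation}\label{eq:near}
\smce(\mu)\le3W(\mu,\nu_q).
\end{equation}
Our losses are built from \emph{bets}. Given at most $d$ vectors $f^j\in\R^k$ with $\sum_j|f^j_y|\le1$ for all $y$, define
\begin{equation}\label{eq:bets}
\ell(u)=\sum_jf^j\cdot\ind{\ip{f^j}{u}<0}.
\end{equation}
Each summand is proper, so $\ell\in\mL_d\cap\mA_d$.

\subsection{Accurate Channels Reveal Small Changes}

Call a channel $M$ \emph{$r$-accurate} if $\ip{w^M(q)}{q}\le H(q)+r$ for all $q\in\Delta$ and all $\ell\in\mL_d\cap\mA_d$. This says that on $\nu_q$, the channel has regret at most $r$ against the constant prediction $q$.

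We test such a channel on a hypercube of predictions, as in Assouad's method. Let $r>0$ and let $m\ge1$ be an integer, with
\begin{equation}\label{eq:constraints}
dm\le k-1,\qquad r\sqrt m\le2^{-15}.
\end{equation}
Set
\[ K=dm,\qquad s=\frac{2^{13}r}{d\sqrt m}\le\frac1{4K},\qquad\theta=\frac1{4K}+\frac s2\le\frac3{8K}. \]
For $x\in\{0,1\}^K$, let $q^x\in\Delta$ give probability $1/(4K)+sx_i$ to each label $i\in[K]$, and all remaining probability to label $k$. Then $q^x_k\in[1/2,3/4]$, and flipping one bit of $x$ moves $q^x$ by $2s$ in $\ell_1$. Write $q^{x,i\to a}$ for the prediction obtained by setting bit $i$ to $a$, and define
\[ \beta_i(x)=\Pr[M(q^{x,i\to0})_i<\theta]-\Pr[M(q^{x,i\to1})_i<\theta]. \]

\begin{lemma}\label{lem:reveal}
If $M$ is $r$-accurate, then the average of $\beta_i(x)$ over $x\in\{0,1\}^K$ and $i\in[K]$ is at least $3/4$.
\end{lemma}

\begin{proof}
Fix $q\in\Delta$, and let $\mathbf v=M(q)-q$ and $t=2^9r\le1$. Split $[K]$ into $d$ blocks of size $m$. For a sign vector $g\in\{\pm1\}^K$, let $g^j\in\R^k$ agree with $g$ on block $j$ and vanish elsewhere. Define $\mathbf v^j$ in the same way. Consider the bets
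\[ f^j=\frac13\Bigl(g^j+\Bigl(\frac td-\ip{g^j}{q}\Bigr)\ones\Bigr),\qquad j\in[d], \]
where $\ones$ is the all-ones vector. They satisfy $\sum_j|f^j_y|\le(1+t+1)/3\le1$. Each has $\ip{f^j}{q}=t/(3d)>0$, so $H(q)=0$. Bet $j$ is taken at $M(q)$ exactly when $\ip{g^j}{\mathbf v}<-t/d$. Accuracy therefore gives
\begin{equation}\label{eq:signs}
\frac1d\sum_{j=1}^d\Pr\bigl[\ip{g^j}{\mathbf v}<-t/d\bigr]\le\frac{3r}t.
\end{equation}

For a fixed vector $v\ne0$ and uniform signs $\mathbf g$, we have $\E\ip{\mathbf g}{v}^2=\|v\|_2^2$ and $\E\ip{\mathbf g}{v}^4\le3\|v\|_2^4$. The Paley--Zygmund inequality and symmetry give $\Pr[\ip{\mathbf g}{v}<-\|v\|_2/2]\ge3/32$. Averaging \eqref{eq:signs} over $g$, we obtain
\[ \frac1d\sum_{j=1}^d\Pr\bigl[\|\mathbf v^j\|_2\ge2t/d\bigr]\le\frac{32r}t=\frac1{16}. \]
A block with $\|\mathbf v^j\|_2<2t/d$ has at most $16t^2/(ds)^2=m/16$ coordinates with $|\mathbf v_i|\ge s/2$. Hence, for every $q$,
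\[ \frac1K\sum_{i=1}^K\Pr\bigl[|M(q)_i-q_i|\ge s/2\bigr]\le\frac18. \]

Now draw $x$ and $i$ uniformly, and guess that $x_i=\ind{M(q^x)_i\ge\theta}$. A wrong guess requires $|M(q^x)_i-q^x_i|\ge s/2$, so it has probability at most $1/8$. This probability equals the average of $(1-\beta_i(x))/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\OmniLower*

\begin{proof}
We give one instance for each of the three terms. The theorem follows by using the instance with the largest regret.

\paragraph{The Term $\Phi$.} Let $0<r\le2^{-15}$. Suppose that for all $\ell\in\mL_d\cap\mA_d$ and $q\in\Delta$, the channel $M$ has regret at most $r$ against the constant prediction $q$, on every $\mu$ with label marginal $q$ and $W(\mu,\nu_q)\le\eps/3$. By \eqref{eq:near}, all these instances are admissible, with $\nu=\nu_q$ and $B$ the constant channel. We will show that $r\gtrsim\Phi$. The supposition then fails for $r=c\Phi$ with a small absolute constant $c>0$, as required.

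Taking $\mu=\nu_q$ shows that $M$ is $r$-accurate. Choose
\[ m=\bigl\lfloor\min\{(k-1)/d,\ 2^{-15}/r\}\bigr\rfloor\ge1, \]
which satisfies \eqref{eq:constraints}. Since $\beta_i(x)$ does not depend on $x_i$, Lemma~\ref{lem:reveal} shows that $x_i(\beta_i(x)-3/8)$ has average at least $3/16$. Fix an $x$ for which the average over $i$ is at least $3/16$. Keep the $d$ indices with the largest terms, and discard those with $x_i=0$. This leaves a set $I\subseteq[K]$ with
\begin{equation}\label{eq:I}
|I|\le d,\qquad x_i=1\text{ for all }i\in I,\qquad\sum_{i\in I}\Bigl(\beta_i(x)-\frac38\Bigr)\ge\frac{3d}{16}.
\end{equation}

Let $q=q^x$. Use the loss \eqref{eq:bets} with the bets $f^i=(e_i-\theta\ones)/2$ for $i\in I$. They are admissible because $d\theta\le3/8$. Since $q_i>\theta$ for $i\in I$, no bet is taken at $q$. So the benchmark has loss $0$, and $H(q)=0$. Writing $w=w^M$, for $i\in I$ we have
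\[ 2w_i(u)=\Pr[M(u)_i<\theta]-\theta\sum_{j\in I}\Pr[M(u)_j<\theta]. \]
The subtracted term lies in $[0,3/8]$, and so
\begin{equation}\label{eq:shift}
w_i(q^{x,i\to0})-w_i(q)\ge\frac12\Bigl(\beta_i(x)-\frac38\Bigr).
\end{equation}

Let $\pi=\min\{1,\eps m/(3s)\}$, and define $\mu$ as follows. Draw $\y\sim q$. If $\y=i\in I$, predict $q^{x,i\to0}$ with probability $\pi$. In all other cases, predict $q$. The labels in $I$ share a common probability, which lies in $[1/(4K),1/(2K)]$. Hence
\[ W(\mu,\nu_q)\le\pi\cdot\frac d{2K}\cdot2s\le\frac\eps3. \]
By \eqref{eq:I}, \eqref{eq:shift} and $\ip{w(q)}{q}\ge H(q)=0$,
\[
r\ge\ip{w(q)}{q}+\pi\sum_{i\in I}q_i\bigl(w_i(q^{x,i\to0})-w_i(q)\bigr)\ge\frac{\pi}{4K}\cdot\frac{3d}{32}=\frac1{128}\min\Bigl\{\frac3m,\frac\eps s\Bigr\}.
\]
Our choice of $m$ ensures $3/(128m)>r$. Therefore $r\ge\eps/(128s)$, that is,
\[ r^2\ge2^{-20}\,\eps d\sqrt m. \]
Either $m\gtrsim k/d$, which gives $r\gtrsim(kd)^{1/4}\eps^{1/2}$, or $m\gtrsim1/r$, which gives $r\gtrsim(d\eps)^{2/5}$. In both cases $r\gtrsim\Phi$.

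\paragraph{The Term $\omega$.} The remaining two instances are binary, and are variations on those of \cite[Section 3.3]{GSTT26}. In both, the label is uniform on $\{1,2\}$. Let $f=e_1-e_2$ and $p^0=(e_1+e_2)/2$. Let $\ell(u)=f$ if $\ip{f}{u}<0$, and $\ell(u)=-f$ otherwise. This loss belongs to $\mL_1\cap\mA_1$.

Take $\mu=\nu_{p^0}$, on which every channel has expected loss $0$. Let $\nu$ predict $e_\y$ with probability $\omega$, and $p^0$ otherwise. Then $\nu$ is calibrated and $W_0(\mu,\nu)=\omega$. Let $B(q)=e_\z$ with $\z\sim q$. This channel is $\sigma$-smooth for every $\sigma\le1$, and its expected loss on $\nu$ is $-\omega$.

\paragraph{The Term $\eta/\sigma$.} Use the same loss. Under both $\mu$ and $\nu$, let the prediction be uniform on the two points $p^\pm=p^0\pm(\sigma/4)f$, so that $W_0(\mu,\nu)=0$. Let $\mu$ be calibrated. Every channel then has loss at least $H(p^\pm)=-\sigma/2$ on $\mu$.

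Set $\pi=\min\{1,\eta/\sigma\}$. Under $\nu$, with probability $\pi$ the label is $1$ at $p^+$ and $2$ at $p^-$. Otherwise it is drawn from the prediction. Since $\|p^+-p^-\|_1=\sigma$, every $\psi\in\Lip$ satisfies
\[ \E_\nu\ip{\psi(\q)}{e_\y-\q}=\frac\pi2\Bigl(\frac12-\frac\sigma4\Bigr)\ip{\psi(p^+)-\psi(p^-)}{f}\le\frac{\pi\sigma}2\le\eta. \]
Let $B(q)$ be $e_1$ with probability $1/2+\ip{f}{q}/\sigma$, clipped to $[0,1]$, and $e_2$ otherwise. This channel is $\sigma$-smooth, and it maps $p^+$ to $e_1$ and $p^-$ to $e_2$. Its loss on $\nu$ is $-\pi-(1-\pi)\sigma/2$. The regret is thus at least $\pi(1-\sigma/2)\ge\pi/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:same}(ii)}

In the lower bound for $\Phi$, a change in coordinate $i$ was exploited by a bet on label $i$. That label had to be likely enough to matter, which restricted us to $m\lesssim1/r$. A post-processing can read coordinate $i$ and bet on a different, much likelier label. This lets us take $m$ as large as $1/r^2$, up to a constant.

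\begin{proof}
Let $0<r\le2^{-15}$, and suppose that the regret in (ii) is at most $r$ for all admissible $\mu,\ell,\kappa$. As before, it suffices to show $r\gtrsim\Psi$. Taking $\mu=\nu_q$ and $\kappa\equiv q$ shows that $M$ is $r$-accurate. Choose
\[ m=\bigl\lfloor\min\{(k-1)/d,\ 2^{-30}/r^2\}\bigr\rfloor\ge1, \]
which satisfies \eqref{eq:constraints}. By Lemma~\ref{lem:reveal}, there are $x$ and $i$ with $\beta_i(x)\ge3/4$. Let $q=q^{x,i\to1}$, $q'=q^{x,i\to0}$ and $\tau=q_k\in[1/2,3/4]$. Use the loss \eqref{eq:bets} with the single bet $f=e_k-\tau\ones$, which satisfies $\ip{f}{q}=0$.

Let $\pi=\min\{1,\eps/(6s)\}$. We define two PLDs $\mu_+$ and $\mu_-$, both with $\y\sim q$. Under $\mu_+$, predict $q'$ with probability $\pi$ when $\y=k$. Under $\mu_-$, predict $q'$ with probability $\pi$ when $\y\ne k$. In all other cases, predict $q$. By \eqref{eq:near}, $\smce(\mu_\pm)\le6s\pi\le\eps$.

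A rule $a:\Delta\to\{0,1\}$ for taking the bet has expected loss
\[ \E_{\mu_\pm}[a(M(\p))f_\y]=\pm\pi\tau(1-\tau)D(a),\qquad\text{where }D(a)=\E[a(M(q'))]-\E[a(M(q))]. \]
Choose the sign for which the rule $\ind{\ip{f}{u}<0}$ has nonnegative loss, and let $\mu$ be the corresponding PLD. Then $\E_\mu[\ell(M(\p),\y)]\ge0$.

The rule $\ind{u_i<\theta}$ has $D\ge3/4$, and its complement has $D\le-3/4$. One of the two, call it $a$, has loss at most $-\pi\cdot\frac3{16}\cdot\frac34\le-\pi/8$ on $\mu$. It is implemented by the post-processing with $\kappa(u)=e_1$ if $a(u)=1$ and $\kappa(u)=e_k$ otherwise. Hence $r\ge\pi/8$.

Since $r<1/8$, this forces $r\ge\eps/(48s)$, and so $r^2\gtrsim\eps d\sqrt m$. Either $m\gtrsim k/d$, which gives $r\gtrsim(kd)^{1/4}\eps^{1/2}$, or $m\gtrsim1/r^2$, which gives $r\gtrsim(d\eps)^{1/3}$. In both cases $r\gtrsim\Psi$.
\end{proof}

\end{document}
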